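# Correlated-PCA Below the Noise Floor: A Sharp Threshold for Ill-Conditioned Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlated-PCA, vectors from an $r$-dimensional subspace are observed in noise that is an unknown, time-varying linear function of the vectors themselves. Let $q$ be the relative size of the noise and $f$ the condition number of the data covariance. Once $q^2f\ge1$, the covariance of the observations need not determine the subspace. We show that this barrier can be passed for Gaussian data. We develop an algorithm, conditional-EVD, whose error is $O(q)$ for every $f$ when $q\le r^{-\gamma}$ with $\gamma>1$. It needs no eigengap and no assumption on the noise matrices other than their size. If $f$ and $1/q$ are polynomial in $r$, so is its sample complexity. Conversely, for some spectra every estimator needs a number of samples exponential in $\min(qr,q^2f)$. The critical noise level for polynomial sample complexity is therefore $\max(f^{-1/2},r^{-1})$. We also prove upper and lower bounds showing that the degree of the polynomial is governed by the product of the logarithmic gaps between eigenvalue clusters.

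## 1 Introduction

Principal Components Analysis (PCA) is usually solved by an eigenvalue decomposition (EVD) of the empirical covariance matrix. Vaswani and Guo [1] began the study of this solution when the noise depends linearly on the data. The main difficulty in their model is ill-conditioning. The noise power scales with the largest signal eigenvalue, so it can hide the weak principal components.

Their cluster-EVD algorithm weakens the dependence on the condition number $f$, but still requires the time-averaged noise power to be below the smallest signal eigenvalue. The sharper guarantees of [2, 3] contain an error term proportional to $f$ that more samples do not reduce. Vaswani and Guo also asked how far their assumption on the data-noise correlation can be relaxed.

This paper asks when components lying *below* the noise can be recovered. The starting point is that data-dependent noise vanishes when the data that generate it vanish. If we could condition on the strong components being zero, their noise would disappear too.

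**Contributions.** (1) We develop *conditional-EVD*, which simulates this conditioning with signed polynomial weights. For Gaussian data and $q\le r^{-\gamma}$, $\gamma>1$, it attains the optimal order of error for every condition number. The correlation and clustering assumptions of [1] are not needed (Theorem 3.2 and Corollary 3.3). (2) We show that the level $1/r$ is sharp. Above both $1/r$ and $f^{-1/2}$, the worst-case sample complexity is exponential (Theorem 4.1 and Corollary 4.3). (3) We show that the eigenvalue clusters of [1] govern the difficulty of the problem for every algorithm. The logarithmic gaps between clusters *multiply* in the exponent of the sample complexity (Theorems 3.2 and 4.2).

To our knowledge, no earlier guarantee for this model allows the time-averaged noise power to exceed the smallest signal eigenvalue. Zhou and Chen [4] remove the dependence on the condition number for additive noise with independent entries. Duchi et al. [5] handle non-isotropic noise by using repeated samples from each source. Neither structure is available here.

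We take from [1] the idea of estimating one cluster at a time on fresh batches. Reweighted covariance matrices were used for other problems in [6, 7, 8]. Our weights are higher-order kernels built from classical orthogonal polynomials [9, 10]. The lower bounds use Le Cam's method [10], and the second also uses moment matching in the style of [11, 12].

**Notation.** A prime denotes transposition, without conjugation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C,c$ denote positive absolute constants that may change between uses. A *basis matrix* has orthonormal columns, and $P_\perp$ is a basis matrix for the orthogonal complement of $\mathrm{range}(P)$. For basis matrices of equal size, the subspace error is
$$\mathrm{SE}(\hat P,P):=\|(I-\hat P\hat P')P\|=\|P_\perp'\hat P\|.$$
This is a metric on subspaces.

### 1.1 Correlated-PCA: Problem Definition

As in [1], we observe
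$$y_t=\ell_t+w_t,\qquad w_t=M_t\ell_t,\qquad \ell_t=Pa_t, \tag{1}$$
where $P$ is an $n\times r$ basis matrix and $n>r$. We want to estimate $\mathrm{range}(P)$.

**Assumption 1.1.** The $a_t$ are independent $\mathcal N(0,\Lambda)$ vectors, where $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_r=:\lambda^->0$. Put $f:=\lambda_1/\lambda^-$.

**Assumption 1.2.** The $M_t$ are deterministic and unknown, and $W_t:=M_tP$ satisfies $\|W_t\|\le q<1$.

For a batch length $\alpha$, define
$$b:=q^{-2}\Big\|\frac1\alpha\sum_{t=1}^\alpha W_tW_t'\Big\|\le1 .$$
The correlation assumption of [1] gives $b\le\beta/\alpha$ in its notation. We do not require $b$ to be small.

An error of order $q\sqrt b$ is unavoidable. Indeed, if $\tilde P$ is a slightly rotated basis and $W_t=\tilde P-P$ for all $t$, then the observations are noiseless data from $\tilde P$.

### 1.2 Examples

Model (1) includes PCA with missing data and PCA with sparse data-dependent corruptions [1]. It also covers drifting sensor gains and small unknown misalignments between frames.

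The following example shows the barrier. Let $q^2f\ge1$, let $P=[e_1,\dots,e_r]$, and let
$$w_t=\pm f^{-1/2}(a_t)_1\,e_{r+1}$$
with independent random signs. The covariance of $y_t$ is unchanged when coordinates $r$ and $r+1$ are exchanged. It therefore cannot tell us which of $e_r,e_{r+1}$ belongs to the subspace.

If the entries of $a_t$ were independent and uniform on $\{\pm\sqrt{\lambda_i}\}$, the whole distribution would have this symmetry. So boundedness of the data is not enough to pass the barrier. For Gaussian data the symmetry is broken, because $(y_t)_{r+1}$ is small whenever $(y_t)_1$ is small.

## 2 Simple EVD

Let $\hat P$ contain the top $r$ eigenvectors of a matrix $A\succeq0$. Since $A\succeq\lambda_r(A)\hat P\hat P'$ and $\lambda_r(A)\ge\lambda_{\min}(P'AP)$, we have the standard bound
$$\mathrm{SE}(\hat P,P)^2\le \|P_\perp'AP_\perp\|\,/\,\lambda_{\min}(P'AP). \tag{2}$$

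For $A=\frac1\alpha\sum_t y_ty_t'$, the model gives
$$\|P_\perp'(\mathbb EA)P_\perp\|\le q^2\lambda_1,\qquad P'(\mathbb EA)P\succeq(1-q)^2\lambda^-I,\qquad \mathbb E\|A-\mathbb EA\|_F^2\le Cr^2\lambda_1^2/\alpha .$$
Suppose that $q\le1/4$ and $\alpha\ge r^2f^2/q^5$. By Chebyshev's inequality, $\|A-\mathbb EA\|\le q^2\lambda^-$ with probability at least $1-Cq$, and then
$$\mathrm{SE}(\hat P,P)\le2q\sqrt f. \tag{3}$$
Thus simple EVD works up to the barrier of Sec. 1.2.

Beyond the barrier, the subspace is still identifiable for many distributions, including the Gaussian and the uniform.

**Proposition 2.1.** Fix $n,r,\Lambda$ and $0<q\le1/2$. Replace Gaussianity by the assumption that the $a_t$ are i.i.d. and that the density of $\Lambda^{-1/2}a_t$ lies between some $p_0>0$ and $2p_0$ on the unit ball. Apply simple EVD to the observations with $\|y_t\|\le(1-q)\sqrt{\lambda^-}$. Then $\mathrm{SE}(\hat P,P)\le2q$ with probability tending to one as $\alpha\to\infty$.

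*Proof:* Let $Q_t$ be a basis matrix for $\mathrm{range}(P+W_t)$. Then $\|P_\perp'Q_t\|=\|(I-Q_tQ_t')W_t\|\le q$. On the retained ball, the density of $Q_t'y_t$ varies by a factor of at most two. So the truncated second moment of $y_t$ lies between $\omega_tQ_tQ_t'$ and $2\omega_tQ_tQ_t'$, with $\inf_t\omega_t>0$. For the average of these moments, the right side of (2) is at most $2q^2/(1-q^2)<4q^2$. The law of large numbers finishes the proof. ∎

For Gaussian data this method retains an exponentially small fraction of the samples as $r$ grows. We now ask when that cost can be avoided.

## 3 Conditional-EVD

### 3.1 Eigenvalue clusters

We use the condition-number partition of [1, Definition 3.1] with parameter $1/q$. It exists for every spectrum, and the algorithm does not need to know it.

**Definition 3.1.** Let $\lambda_1^+:=\lambda_1$. The $j$-th cluster consists of the eigenvalues in $[q\lambda_j^+,\lambda_j^+]$, and $\lambda_{j+1}^+$ is the largest eigenvalue below this interval. Let $\vartheta$ be the number of clusters. Define
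$$\kappa_j:=\frac{\log(\lambda_j^+/\lambda_{j+1}^+)}{\log(1/q)},\qquad \Pi:=\prod_{j=1}^{\vartheta-1}\kappa_j,\qquad K:=\frac{\log f}{\log(1/q)} .$$

We have $\kappa_j>1$ and $K-1\le\sum_j\kappa_j\le K$. Hence $\vartheta\le K+1$. Since $x\le e^{x/e}$, we also have $\Pi\le e^{K/e}$. The barrier of Sec. 1.2 is at $K=2$.

### 3.2 Conditional-EVD algorithm

Cluster-EVD projects out the directions already found. This removes the strong components but leaves the noise that they generated in other directions. We remove that noise by reweighting the samples.

For $z\in\mathbb R^k$, define
$$\mathcal L_d(z):=\sum_{m=0}^d\binom{d+k/2}{d-m}\frac{(-z'z/2)^m}{m!}. \tag{4}$$
This is the Laguerre polynomial $L_d^{(k/2)}$ evaluated at $z'z/2$. Under the standard Gaussian law it imitates a point mass at zero. For example, $\mathcal L_1(z)=(k+2-\|z\|^2)/2$ satisfies $\mathbb E\mathcal L_1(z)=1$ and $\mathbb E[\mathcal L_1(z)zz']=0$. Higher degrees are needed because the coordinates on which we condition are themselves noisy.

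**Algorithm 1: Conditional-EVD**

**Parameters:** $r,q,\lambda^-,\alpha,\epsilon,\nu$. Set
$$\rho:=q^{-\nu},\qquad \Gamma:=\exp(q^{1-3\nu}r),\qquad \delta:=\frac{\epsilon}{r\Gamma}.$$
The batches are $\mathcal B_j:=\{j\alpha+1,\dots,(j+1)\alpha\}$ for $j\ge0$.

For $j=1,2,\dots$, carry out the following *stage*.

1. For $i=j-1,\dots,1$, let $d_i$ be the smallest positive integer such that
$$\rho^{d_i}\ge\frac{\mu_i}{\delta^6\lambda^-}\prod_{i<l<j}\Big(\frac{r\mu_i}{q\mu_l}\Big)^{d_l}. \tag{5}$$
2. Put $z_i(y):=D_i^{-1/2}V_i'y$, $\ h_j(y):=\prod_{i<j}\mathcal L_{d_i}(z_i(y))$ and $\Psi_j:=I-\sum_{i<j}V_iV_i'$. For a batch $\mathcal B$, define
$$\hat C_j(\mathcal B):=\Psi_j\,\frac{\sum_{t\in\mathcal B}h_j(y_t)\,y_ty_t'}{\sum_{t\in\mathcal B}h_j(y_t)}\,\Psi_j .$$
3. Let $\mu_j$ be the largest eigenvalue of $\hat C_j:=\hat C_j(\mathcal B_j)$. Let the diagonal matrix $D_j$ contain its eigenvalues in $[\mu_j/\rho,\mu_j]$, and let the basis matrix $V_j$ contain the corresponding eigenvectors.

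Stop at the first stage $J$ at which $[V_1,\dots,V_J]$ has at least $r$ columns. Output a basis matrix $\hat P$ for the range of
$$Z:=\big[\hat C_1(\mathcal B_0)V_1D_1^{-1},\ \dots,\ \hat C_J(\mathcal B_0)V_JD_J^{-1}\big].$$
Declare failure if a denominator vanishes or some $\mu_j\le0$.

### 3.3 Main result

**Theorem 3.2 (conditional-EVD result).** Fix $\gamma>0$ and $0<\nu\le1/4$. There are $q_0>0$ and $C_0$, depending only on $\gamma$ and $\nu$, with the following property. Suppose that

1. the $y_t$ satisfy (1) and Assumptions 1.1 and 1.2;
2. $q\le\min(q_0,r^{-\gamma},1/\vartheta)$ and $0<\epsilon\le q$;
3. $\alpha\ge(\Gamma/\epsilon)^{C_0^\vartheta\,\Pi}$.

Then, with probability at least $1-\epsilon$, Algorithm 1 stops after $J\le7\vartheta/\nu$ stages, $\hat P$ has exactly $r$ columns, and
$$\mathrm{SE}(\hat P,P)\le2q\min\big(\Gamma\sqrt b,\sqrt J\big)+\epsilon .$$

*Proof:* Conditional covariances are stable, in a relative sense, under multiplicative perturbations. A generating function argument shows that the weights $h_j$ reproduce them. The details are in the Supplementary Material, Sec. 7.

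The algorithm uses $(J+1)\alpha$ samples, whatever the value of $n$. Each stage forms two weighted covariance matrices and computes one EVD. On the event of the theorem, the arithmetic cost is polynomial in $n$ and $\alpha$.

When $\gamma>1$, take $\nu=(1-1/\gamma)/4$. Then $\Gamma\le\exp(q^\nu)\le3/2$ for small $q$, and $\vartheta\le r\le1/q$ holds automatically. This gives the following.

**Corollary 3.3 (every condition number).** For each $\gamma>1$ there are $q_\gamma>0$ and $C_\gamma$ with the following property. Let Assumptions 1.1 and 1.2 hold, with $0<\epsilon\le q\le\min(q_\gamma,r^{-\gamma})$ and $\alpha\ge\epsilon^{-C_\gamma^\vartheta\Pi}$. Then, for every $\Lambda$, with probability at least $1-\epsilon$,
$$\mathrm{SE}(\hat P,P)\le3q\sqrt b+\epsilon .$$

## 4 Lower Bounds

Let $N^*(\Lambda,q)$ be the least number of samples with which some estimator achieves $\mathrm{SE}(\hat P,P)<1/2$ with probability greater than $2/3$, for all $P$ and all $M_t$ satisfying Assumption 1.2. The estimator returns an $n\times r$ basis matrix. It may know $\Lambda$ and $q$ and use unlimited computation. The results below hold for every $n>r$.

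**Theorem 4.1 (noise above $1/r$).** For every $\Lambda$, every $q\le0.1$ and every $1\le k<r$,
$$N^*(\Lambda,q)\ge c\exp\!\big(c\min(qk,\ q^2\lambda_k/\lambda^-)\big).$$

**Theorem 4.2 (the gaps multiply).** For each $K_0$, the following holds for all sufficiently small $q$. If $7\le K\le K_0$ and the first cluster contains at least $\log^2(1/q)$ eigenvalues, then
$$N^*(\Lambda,q)\ge q^{-\Pi/3^{\vartheta+1}} .$$

*Proof:* Both theorems are proved in the Supplementary Material, Sec. 8.

**Corollary 4.3 (sharp threshold).** Fix $\gamma,K>0$, let $q=r^{-\gamma}$, and let $r\to\infty$. Let $N_r$ be the supremum of $N^*(\Lambda,q)$ over spectra with $f\le q^{-K}$.

1. If $K<2$ or $\gamma>1$, then $N_r\le r^{O(1)}$. Moreover, error tending to zero is attained in time polynomial in $n$.
2. If $K>2$ and $\gamma<1$, then $\log N_r\ge c\,r^{\min(1-\gamma,\ \gamma(K-2))}$ for large $r$. If also $K\ge1+1/\gamma$, then $\log N_r=r^{1-\gamma+o(1)}$.
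3. If $\gamma>1$ and $K\ge7$, then, for large $r$ and a constant $C'_\gamma$ depending only on $\gamma$,
$$\frac{\gamma}{18}\,2^{K/6}\le\frac{\log N_r}{\log r}\le (C'_\gamma)^K .$$

*Proof:* Item 1 and the upper bound in item 3 follow from (3) and from Corollary 3.3 with $\epsilon=q$.

For item 2, apply Theorem 4.1 with $k=r-1$ and $\lambda_1=\dots=\lambda_{r-1}=q^{-K}\lambda_r$. The matching upper bound is Theorem 3.2 with $\epsilon=q$ and $\nu$ arbitrarily small.

For the lower bound in item 3, take $\lfloor K/6\rfloor$ equal gaps $\kappa_j\ge6$ summing to $K$, and make every cluster but the first a singleton. Then $\Pi/3^{\vartheta+1}\ge2^{\vartheta-1}/9$, and Theorem 4.2 applies. ∎

## 5 Discussion

**Comparison with other results for correlated-PCA.** The guarantees of [2, 3] need $\sqrt b\,qf$ to be below a constant, and their limiting error bound has that order. The cluster-EVD guarantee of [1] needs separated clusters and a small value of $q^2f\beta/\alpha$. Corollary 3.3 allows $b=1$ and arbitrary $f$, and its limiting error has the optimal order $q\sqrt b$.

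For example, let $f=r^{100}$ and $b=1$. No method that uses only the covariance matrix can tolerate $q\ge r^{-50}$. Conditional-EVD tolerates $q=r^{-1.01}$ with polynomially many samples. At $q=r^{-0.99}$, no estimator can do so.

The earlier results remain preferable when the noise is below the weakest component. They use far fewer samples, they cover bounded data, and [2, 3] also allow additive uncorrelated noise.

**The role of the clusters.** Fix $\gamma>1$ and the number of clusters. Under the hypotheses of Corollary 3.3 and Theorem 4.2,
$$\log N^*=\Theta\big(\kappa_1\kappa_2\cdots\kappa_{\vartheta-1}\log(1/q)\big).$$
Two clusters therefore cost $f^{\Theta(1)}$ samples, with an exponent bounded independently of $K$. Three equally spaced clusters with the same condition number cost $f^{\Theta(K)}$. The reason is that removing the noise of the middle cluster requires its high-order moments, and these must be estimated through the noise of the top cluster.

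## 6 Conclusions and Future Work

For Gaussian data, principal components can be recovered arbitrarily far below the level of data-dependent noise. When all parameters are polynomial in the rank, the threshold for polynomial sample complexity is $q=\max(f^{-1/2},r^{-1})$, up to factors $r^{o(1)}$.

The constants in our exponents are large, and we make no claim about practical performance. We have not settled the boundary cases $\gamma=1$ and $K=2$, or the exact growth of $N_r$ when $\gamma<1$ and $2<K<1+1/\gamma$. It would also be useful to know which distributions covered by Proposition 2.1 admit polynomial sample complexity.

---

# Supplementary Material

## 7 Proof of Theorem 3.2

Throughout this section, $q_0$ is sufficiently small in terms of $\gamma$ and $\nu$. We use without comment that $\rho$ is large, that $q\rho^4\le1$, that $\Gamma=\exp(q\rho^3r)$, and that $\delta\le q/(r\Gamma)$.

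### 7.1 Overall idea

For $A\succeq0$ and a basis matrix $V$ with $V'AV\succ0$, write
$$A/V:=A-AV(V'AV)^{-1}V'A .$$
This is the covariance of $x\sim\mathcal N(0,A)$ given $V'x$. It satisfies $0\preceq A/V\preceq A$ and $(A/V)V=0$. Conditioning on several blocks of columns can be done one block at a time.

Put $\Sigma:=P\Lambda P'$. Then $y_t\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t=T_t\Sigma T_t'$ and $T_t:=I+W_tP'$. Define
$$V_{<j}:=[V_1,\dots,V_{j-1}],\qquad \Sigma^{(j)}:=\Sigma/V_{<j},\qquad \Sigma_t^{(j)}:=\Sigma_t/V_{<j}.$$
Because of the projections $\Psi_i$, the matrix $V_{<j}$ is a basis matrix.

Call stage $j$ *good* if it is executed, $\Sigma^{(j)}$ is defined, and
$$\|\hat C_j-\Sigma^{(j)}\|\le17q\,\|\Sigma^{(j)}\| .$$
We show by induction that all stages are good with high probability. The error here is relative to the variance that remains, and not to $\lambda_1$. This is what removes $f$ from the error bound.

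### 7.2 Main lemmas

**Lemma 7.1 (stability of conditioning).** Suppose that $V'\Sigma V\succ0$, that $\lambda_{\min}(V'\Sigma V)\ge q\|\Sigma/V\|$, and that $R:=V_\perp'\Sigma V(V'\Sigma V)^{-1}$ has norm at most one. If $\|T-I\|\le q\le1/4$, then $(T\Sigma T')/V$ is defined and
$$\|(T\Sigma T')/V-\Sigma/V\|\le16q\|\Sigma/V\| .$$

*Proof.* Use the coordinates $[V,V_\perp]$. Write $x\sim\mathcal N(0,\Sigma)$ as $(x_1,Rx_1+\xi)$, where $\xi\sim\mathcal N(0,\Xi)$ is independent of $x_1$. Here $\Xi$ is the lower right block of $\Sigma/V$, whose other blocks vanish. Put
$$A:=T_{11}+T_{12}R,\qquad G:=A^{-1}T_{12},\qquad H:=T_{22}-(T_{21}+T_{22}R)G .$$
Then $\|A-I\|\le2q$, $\|G\|\le2q$ and $\|H-I\|\le4q$. The two blocks of $Tx$ are
$$A(x_1+G\xi)\qquad\text{and}\qquad (T_{21}+T_{22}R)(x_1+G\xi)+H\xi .$$
The first block has nonsingular covariance. Given the first, the second has covariance $H\tilde\Xi H'$, where
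$$\tilde\Xi=\Xi-\Xi G'(\Sigma_{11}+G\Xi G')^{-1}G\Xi .$$
We have $0\preceq\tilde\Xi\preceq\Xi$ and $\|\tilde\Xi-\Xi\|\le4q^2\|\Xi\|^2/\lambda_{\min}(\Sigma_{11})\le4q\|\Xi\|$. Hence
$$\|H\tilde\Xi H'-\Xi\|\le(8q+16q^2+4q)\|\Xi\|\le16q\|\Xi\|.\qquad∎$$

**Lemma 7.2 (consequences of good stages).** Suppose that stages $1,\dots,j-1$ are good. Let $V=V_{<j}$ have $k$ columns, and put $\lambda_{r+1}:=0$.

1. $V'\Sigma V\succ0$, so $k\le r$. Also $\lambda_{k+1}\le\|\Sigma^{(j)}\|\le5\lambda_{k+1}$.
2. For all $t$, $\|\Sigma_t^{(j)}-\Sigma^{(j)}\|\le16q\|\Sigma^{(j)}\|$.
3. $\mu_1\ge\dots\ge\mu_{j-1}\ge\lambda^-/2$ and $j-1\le7\vartheta/\nu$. There are cluster indices $c_1\le\dots\le c_{j-1}$ with $q^2\le\mu_i/\lambda^+_{c_i}\le1/q$.
4. For $i<j$ and all $t$, put $S_{t,i}:=D_i^{-1/2}V_i'\Sigma_t^{(i)}V_iD_i^{-1/2}$. Then
$$\|S_{t,i}-I\|\le Cq\rho,\qquad \|\Sigma_t^{(i)}V_iD_i^{-1}-V_i\|\le Cq\rho .$$

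*Proof.* We use induction on $j$. The case $j=1$ is immediate.

*Item 4.* Let $i<j$. Goodness and item 2 for index $i$ show that both $\Sigma^{(i)}$ and $\Sigma_t^{(i)}$ are within $Cq\mu_i$ of $\hat C_i$. Since $\hat C_iV_i=V_iD_i$ and $D_i\succeq(\mu_i/\rho)I$, item 4 follows. The same bounds hold with $\Sigma^{(i)}$ in place of $\Sigma_t^{(i)}$. In particular,
$$\Delta_i:=V_i'\Sigma^{(i)}V_i\succeq\frac{\mu_i}{2\rho}I,$$
so $\Sigma^{(i+1)}$ is defined. Taking $i=j-1$ gives $V'\Sigma V\succ0$.

*Item 3.* The matrix $\Sigma^{(i+1)}\preceq\Sigma^{(i)}$ annihilates $V_i$. For unit vectors $v$ orthogonal to $V_i$, we have $v'\hat C_iv\le\mu_i/\rho$. Therefore
$$\|\Sigma^{(i+1)}\|\le2\mu_i/\rho . \tag{6}$$
Thus $\mu_{i+1}\le3\mu_i/\rho\le q^{\nu/2}\mu_i$ whenever $i+1<j$.

Let $m_i\le r$ be one more than the number of columns of $V_{<i}$, and let $c_i$ be the cluster of $\lambda_{m_i}$. Goodness and item 1 for index $i$ give $\lambda_{m_i}/2\le\mu_i\le10\lambda_{m_i}$. Hence $q^2\le\mu_i/\lambda_{c_i}^+\le1/q$. At most $1+6/\nu$ stages can therefore share a cluster. This proves item 3. Since $\vartheta\le1/q$, it also gives
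$$q\rho\sqrt{j-1}\le\sqrt{7/\nu}\;q^{1/4}. \tag{7}$$

*Items 1 and 2.* Put $L_i:=\Sigma^{(i)}V_i\Delta_i^{-1}$. With $X=\Sigma^{(i)}V_iD_i^{-1}$ we have $L_i=X(V_i'X)^{-1}$, so $\|L_i-V_i\|\le Cq\rho$. By (7), the matrix $L:=[L_1,\dots,L_{j-1}]$ satisfies $\|L-V\|\le0.1$. Successive conditioning and (6) give
$$\Sigma=L\Delta L'+\Sigma^{(j)},\qquad \Delta:=\mathrm{diag}(\Delta_1,\dots,\Delta_{j-1})\succeq\tfrac14\|\Sigma^{(j)}\|I .$$
It follows that $\lambda_{\min}(V'\Sigma V)\ge\|\Sigma^{(j)}\|/5$. The matrix $R$ of Lemma 7.1 equals $V_\perp'L(V'L)^{-1}$ and has norm at most one. That lemma gives item 2.

Since $L\Delta L'$ has rank $k$, we have $\|\Sigma^{(j)}\|\ge\lambda_{k+1}$. If $\Sigma^{(j)}\ne0$, let $v$ be its top unit eigenvector, which is orthogonal to $V$. Then $\Sigma\succeq\frac14\|\Sigma^{(j)}\|\,[L,v][L,v]'$ and $\sigma_{\min}([L,v])\ge0.9$. So $\lambda_{k+1}\ge\|\Sigma^{(j)}\|/5$. ∎

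**Lemma 7.3 (Laguerre weights simulate conditioning).** Let $z\sim\mathcal N(0,S)$ in $\mathbb R^k$, with $\|S-I\|\le\eta\le1/(4\rho)$ and $\rho\ge2$. Let $p$ be a polynomial with values in a Euclidean space. Then
$$\big\|\mathbb E[\mathcal L_d(z)p(z)]-(\det S)^{-1/2}p(0)\big\|\le\rho^{-d}e^{k\rho\eta}\sup_A\mathbb E\|p(Ag)\| ,$$
where $g\sim\mathcal N(0,I_k)$ and $A$ ranges over complex $k\times k$ matrices with $\|A\|^2\le3\rho$.

*Proof.* The Laguerre generating function [9, Sec. 5.1] is
$$\sum_{d\ge0}u^d\mathcal L_d(z)=(1-u)^{-k/2-1}\exp\Big(-\frac{u\,z'z}{2(1-u)}\Big),\qquad |u|<1 .$$
For $|u|\le1/4$ it is bounded by a constant times $e^{z'z/6}$. We may therefore multiply by $p(z)$ and take expectations coefficient by coefficient.

Put $E:=S-I$ and $S_u:=(1-u)S(I+uE)^{-1}$. For small real $u$, Gaussian integration gives
$$\sum_{d\ge0}u^d\,\mathbb E[\mathcal L_d(z)p(z)]=\frac{G(u)}{1-u},\qquad G(u):=\det(I+uE)^{-1/2}\,\mathbb E\,p(S_u^{1/2}g).$$
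Thus $\mathbb E[\mathcal L_d(z)p(z)]=\sum_{m\le d}G_m$, where the $G_m$ are the Taylor coefficients of $G$ at zero.

By Wick's formula, $\mathbb E\,p(Ag)$ is a polynomial in the entries of $AA'$. Hence $G$ is holomorphic in a neighborhood of $|u|\le\rho$. Since $S_1=0$, we have $G(1)=(\det S)^{-1/2}p(0)$.

On $|u|=\rho$, the determinant factor has modulus at most $(1-\rho\eta)^{-k/2}\le e^{k\rho\eta}$. Also $\|S_u\|\le(1+\rho)\cdot\frac98\cdot\frac43\le3\rho$. The matrix $S_u$ is diagonal in a real orthonormal basis, so $S_u=AA'$ for some $A$ with $\|A\|^2\le3\rho$. Cauchy's estimate now gives
$$\sum_{m>d}\|G_m\|\le\rho^{-d}\max_{|u|=\rho}\|G(u)\|,$$
which proves the lemma. ∎

Put $\phi(y):=(\lambda^-,yy')$, with the Euclidean norm on all its entries.

**Lemma 7.4 (mean and second moment of the weighted samples).** Condition on $\mathcal B_1,\dots,\mathcal B_{j-1}$, and suppose that stages $1,\dots,j-1$ are good. Let $t\in\mathcal B_0\cup\mathcal B_j$, and put
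$$\omega_{t,j}:=\prod_{i<j}(\det S_{t,i})^{-1/2},\qquad H_j:=\prod_{l<j}\Big(\frac{r\mu_1}{q\mu_l}\Big)^{d_l}.$$
Then $\Gamma^{-1/2}\le\omega_{t,j}\le\Gamma^{1/2}$, and
$$\big\|\mathbb E[h_j(y_t)\phi(y_t)]-\omega_{t,j}(\lambda^-,\Sigma_t^{(j)})\big\|\le\delta^4\lambda^-,\qquad \mathbb E\|h_j(y_t)\phi(y_t)\|^2\le C(H_jr\lambda_1)^2 .$$

*Proof.* The case $j=1$ is immediate, so let $j\ge2$. Let $V_i$ have $k_i$ columns. Lemma 7.2 gives $|\log\det S_{t,i}|\le Cq\rho k_i$ and $\sum_ik_i\le r$. This proves the bounds on $\omega_{t,j}$.

*A pointwise bound.* For $a,x\ge0$ and $s>0$,
$$\binom{d+a}{d-m}\le\binom dm(a+1)^{d-m},\qquad \frac{x^m}{m!}\le s^{-m}e^{sx}.$$
So (4) gives $|\mathcal L_d(z)|\le(k+1+1/s)^de^{s\|z\|^2}$ for all $z\in\mathbb C^k$.

Fix $i<j$. For $l\ge i$, use this bound with $s=2q\mu_l/(r\mu_i)$, together with $\|z_l(y)\|^2\le\rho\|V_l'y\|^2/\mu_l$. For every $\mathcal I\subseteq\{i,\dots,j-1\}$ and $y\in\mathbb C^n$, we get
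$$\prod_{l\in\mathcal I}|\mathcal L_{d_l}(z_l(y))|\le\exp\Big(\frac{2q\rho\|y\|^2}{r\mu_i}\Big)\prod_{l\in\mathcal I}\Big(\frac{r\mu_i}{q\mu_l}\Big)^{d_l}. \tag{8}$$

Let $\chi$ denote a chi-squared variable with $2r$ degrees of freedom. Since $q\rho^2$ is small, its moment generating function gives
$$\mathbb E\big[(1+\chi)^m e^{Cq\rho^2\chi/r}\big]\le Cr^m,\qquad m=1,2 . \tag{9}$$
The variable $\|y_t\|^2$ is stochastically dominated by $C\mu_1\chi$. So (8) with $i=1$ and (9) give the second moment bound.

*The mean.* For $i\le j$, define
$$A_i:=\mathbb E_{y\sim\mathcal N(0,\Sigma_t^{(i)})}\Big[\phi(y)\prod_{i\le l<j}\mathcal L_{d_l}(z_l(y))\Big].$$
Then $A_1=\mathbb E[h_j(y_t)\phi(y_t)]$ and $A_j=(\lambda^-,\Sigma_t^{(j)})$.

Fix $i<j$. Under $\mathcal N(0,\Sigma_t^{(i)})$ we can write $y=Fz+\xi$, where $z=z_i(y)\sim\mathcal N(0,S_{t,i})$ and $\xi\sim\mathcal N(0,\Sigma_t^{(i+1)})$ are independent. Since $FS_{t,i}F'\preceq\Sigma_t^{(i)}$, we have $\|F\|^2\le C\mu_i$. Apply Lemma 7.3, with $\eta=Cq\rho$, to the polynomial
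$$p(z):=\mathbb E_\xi\Big[\phi(Fz+\xi)\prod_{i<l<j}\mathcal L_{d_l}(z_l(Fz+\xi))\Big].$$
It satisfies $\mathbb E[\mathcal L_{d_i}(z)p(z)]=A_i$ and $p(0)=A_{i+1}$.

When $\|A\|^2\le3\rho$, the variable $\|FAg+\xi\|^2$ is stochastically dominated by $C\rho\mu_i\chi$. Also $\|\phi(y)\|\le2\mu_i+\|y\|^2$. Using (8), (9) and then (5), we obtain
$$\begin{aligned}\|A_i-(\det S_{t,i})^{-1/2}A_{i+1}\|&\le C\rho r\mu_i\,e^{Cq\rho^2k_i}\rho^{-d_i}\prod_{i<l<j}\Big(\frac{r\mu_i}{q\mu_l}\Big)^{d_l}\\&\le C\rho r\,e^{Cq\rho^2k_i}\delta^6\lambda^- .\end{aligned}$$
Multiply by $\prod_{l<i}(\det S_{t,l})^{-1/2}$ and sum over the at most $r$ values of $i$. This gives
$$\|A_1-\omega_{t,j}A_j\|\le C\rho r^2\Gamma\delta^6\lambda^-\le\delta^4\lambda^-.\qquad∎$$

**Lemma 7.5 (size of the weights).** In the setting of Lemma 7.4, $H_jf\le\delta^{-C_1^\vartheta\Pi}$, where $C_1$ depends only on $\gamma$ and $\nu$.

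*Proof.* In this proof logarithms have base $1/q$, and we set $\mu_j:=\lambda^-/2$ and $c_j:=\vartheta$. Put $B:=1+1/\gamma\ge\log(r/q)$ and $x_i:=\log(\mu_i/\mu_{i+1})\ge0$. For $i\le j$, define
$$U_i:=6\log\frac1\delta+\log\frac{2\mu_i}{\lambda^-}+\sum_{i\le l<j}d_l\Big(B+\log\frac{\mu_i}{\mu_l}\Big).$$
Then $U_j=6\log(1/\delta)$ and $\log H_j\le U_1$. For $i<j$,
$$U_i-Bd_i=U_{i+1}+x_i\Big(1+\sum_{i<l<j}d_l\Big)\le(1+x_i)U_{i+1}.$$
Minimality in (5) gives $d_i\le1+(U_i-Bd_i)/\nu$. Hence
$$U_i\le(2B/\nu)(1+x_i)U_{i+1}.$$
By item 3 of Lemma 7.2,
$$1+x_i\le4+\sum_{c_i\le m<c_{i+1}}\kappa_m\le4\prod_{c_i\le m<c_{i+1}}(2\kappa_m).$$
Therefore $U_1\le6\log(1/\delta)\,(8B/\nu)^{7\vartheta/\nu}\,2^\vartheta\Pi$. Finally, $\log f\le1+\sum_m\kappa_m\le2^\vartheta\Pi$ and $\log(1/\delta)\ge1$. ∎

### 7.3 Proof of Theorem 3.2

*All stages are good.* Suppose that stages $1,\dots,j-1$ are good and have produced fewer than $r$ columns. Condition on their batches, and let $\mathcal B$ be $\mathcal B_j$ or $\mathcal B_0$. Both are independent of the earlier stages.

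By Lemma 7.4 and Chebyshev's inequality, the average of $h_j(y_t)\phi(y_t)$ over $\mathcal B$ is within $\delta^4\lambda^-$ of its mean, except with probability at most
$$C(H_jrf)^2/(\alpha\delta^8).$$
We have $1/\delta\le(\Gamma/\epsilon)^{1+1/\gamma}$. By Lemma 7.5, this probability is therefore at most $\delta/2$ when $C_0$ is large enough.

Let $\bar\omega\ge\Gamma^{-1/2}\ge\delta$ be the average of $\omega_{t,j}$ over $\mathcal B$, and put $\tilde\omega_{t,j}:=\omega_{t,j}/\bar\omega$. These weights are positive, are at most $\Gamma$, and have average one. Divide the matrix component of the empirical average by the average of $h_j(y_t)$, and use $\Psi_j\Sigma_t^{(j)}\Psi_j=\Sigma_t^{(j)}$ and $\lambda^-\le\|\Sigma^{(j)}\|$. This gives
$$\Big\|\hat C_j(\mathcal B)-\frac1\alpha\sum_{t\in\mathcal B}\tilde\omega_{t,j}\Sigma_t^{(j)}\Big\|\le C\delta^3\|\Sigma^{(j)}\| . \tag{10}$$
For $\mathcal B=\mathcal B_j$, (10) and item 2 of Lemma 7.2 show that stage $j$ is good.

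Each stage adds at least one column, so there are at most $r$ stages. With probability at least $1-r\delta\ge1-\epsilon$, all stages are good and (10) holds on $\mathcal B_0$ at every stage. By Lemma 7.2, $V:=[V_1,\dots,V_J]$ then has exactly $r$ columns, and $J\le7\vartheta/\nu$.

*The output.* For $t\in\mathcal B_0$, put
$$Y_t:=\big[\Sigma_t^{(j)}V_jD_j^{-1}\big]_{j\le J},\qquad O_t:=\mathrm{diag}(\tilde\omega_{t,j}I_{k_j})_{j\le J},\qquad \bar Z:=\frac1\alpha\sum_{t\in\mathcal B_0}Y_tO_t .$$
The $j$-th block of $Y_t$ is within $Cq\rho$ of $V_j$. The same holds for the $j$-th block of $\bar Z$, which is a convex combination of these blocks. By (7), both $Y_t$ and $\bar Z$ are within $0.1$ of $V$. By (10), $\|Z-\bar Z\|\le C\sqrt r\rho\delta^3\le\epsilon/2$. Hence $\sigma_{\min}(Z)\ge0.8$.

The columns of $Y_t$ lie in $\mathrm{range}(\Sigma_t)$. So $Y_t=(P+W_t)X_t$ with $\|X_t\|\le1.1/(1-q)\le1.2$, and
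$$\|P_\perp'\bar Z\|\le\Big\|\frac1\alpha\sum_{t\in\mathcal B_0}W_tX_tO_t\Big\| .$$
The matrix Cauchy–Schwarz inequality bounds the right side by
$$\Big\|\frac1\alpha\sum_{t\in\mathcal B_0}W_tW_t'\Big\|^{1/2}\max_t\|X_tO_t\|\le1.2\,q\Gamma\sqrt b .$$
Bounding each of its $J$ blocks by convexity gives the alternative bound $1.2\,q\sqrt J$. Since $\mathrm{SE}(\hat P,P)\le\|P_\perp'Z\|/\sigma_{\min}(Z)$, the theorem follows. ∎

## 8 Proofs of Theorems 4.1 and 4.2

### 8.1 A two-point bound

**Lemma 8.1.** Let $\mathrm{SE}(P_0,P_1)=1$. Let $W^{(0)},W^{(1)}$ be random matrices of norm at most $q$, independent of $a\sim\mathcal N(0,\Lambda)$. If the laws of $(P_0+W^{(0)})a$ and $(P_1+W^{(1)})a$ are within total variation distance $\tau$, then $N^*(\Lambda,q)>1/(3\tau)$.

*Proof.* Under hypothesis $i$, draw the $W_t$ independently from the law of $W^{(i)}$, and set $M_t=W_tP_i'$. With $N\le1/(3\tau)$ samples, the two joint laws are within distance $1/3$. No estimate has error below $1/2$ for both $P_0$ and $P_1$. So the failure probability is at least $1/3$ under one hypothesis. By averaging, the same holds for some deterministic sequence $M_t$. ∎

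In both constructions, $P_0=[e_1,\dots,e_r]$, and $P_1$ is obtained by replacing one column with $e_{r+1}$. If a random $W$ has norm greater than $q$, we replace it by zero. This changes the law of an observation by at most the probability of that event.

### 8.2 Proof of Theorem 4.1

The idea is to couple a small common gain on the strong components with the size of the noise they generate. The noise then looks as if it did not vanish with the data.

Rescale so that $\lambda_k=1$, and put
$$\sigma^2:=\lambda^-,\qquad T:=\frac{q^2}{64\sigma^2},\qquad v_0:=\frac{q^2}{16k}.$$
We may assume that $\min(qk,T)$ exceeds a large constant, since otherwise the claim follows from $N^*\ge1$.

Under $P_0$, we construct an observation whose law is within $Ce^{-c\min(qk,T)}$ of a law that is invariant under exchanging coordinates $r$ and $r+1$. Exchanging these coordinates gives the model under $P_1$. Lemma 8.1 then proves the theorem.

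*The noise.* Let $g:=(a_i/\sqrt{\lambda_i})_{i\le k}$. Take random $s\in[1,1+q]$ and $v_1,v_2\in[0,2v_0]$, and take $G_1,G_2\sim\mathcal N(0,I_k)$. The objects $a,v_1,(s,v_2),G_1,G_2$ are independent. Put $z:=s^{-1/2}g$, and define the coordinates of the observation by
$$y_i=s^{-1/2}a_i\ \ (i\le k),\qquad y_r=a_r+\sqrt{v_1}\,G_1'z,\qquad y_{r+1}=\sqrt{v_2}\,G_2'z .$$
The other coordinates are noiseless. This has the form $y=(P_0+W)a$, with
$$\|W\|^2\le q^2/4+2v_0(\|G_1\|^2+\|G_2\|^2).$$
So $\|W\|\le q$ except with probability $e^{-ck}$.

Write $R:=\|z\|^2$. Given $(z,v_1,v_2)$, the coordinates $y_r$ and $y_{r+1}$ are independent centered Gaussians with variances $R(v_1+\sigma^2/R)$ and $Rv_2$.

Let $\varphi$ be the $\mathcal N(v_0,v_0^2/T)$ density. Draw $v_1$ from $\varphi$ conditioned on $[0,2v_0]$. This conditioning changes its law by at most $2e^{-T/2}$. It now suffices to choose the law of $(s,v_2)$ so that the density of $(z,v_2)$ is within $Ce^{-c\min(qk,T)}$ in $L^1$ of
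$$p^*(z)\,\varphi(v-\sigma^2/R) \tag{11}$$
for some probability density $p^*$. Up to that error, the two variances are then exchangeable given $z$.

*The law of $(s,v_2)$.* Let $m(s):=Ae^{ks/4}\mathbf 1_{[1,1+q]}(s)$, with $A$ chosen so that $s^{-k/2}m(s)$ is a probability density. Let $(\mathcal Jm)(s):=\int_1^sm$. By induction,
$$0\le\mathcal J^jm(s)\le(4/k)^jAe^{ks/4}\qquad(s\ge1).$$
Define
$$\tilde m(s,v):=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,\mathcal J^jm(s)\,\varphi^{(j)}(v).$$

Let $v\in[0,2v_0]$ and $x:=(v-v_0)\sqrt T/v_0$, so that $|x|\le\sqrt T$. Then $|\varphi^{(j)}(v)|=(\sqrt T/v_0)^j|\mathrm{He}_j(x)|\varphi(v)$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. Put
$$h:=\frac{\sigma^2}{2}\cdot\frac4k\cdot\frac{\sqrt T}{v_0}=\frac1{2\sqrt T}.$$
The generating function $\sum_jh^j\mathrm{He}_j(x)/j!=e^{hx-h^2/2}$ gives
$$\sum_{j\ge1}\frac{h^j|\mathrm{He}_j(x)|}{j!}\le e^{h|x|+h^2/2}-1\le e^{5/8}-1<1 .$$
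Consequently,
$$|\tilde m(s,v)-m(s)\varphi(v)|\le Ae^{ks/4}\varphi(v)\qquad(s\ge1,\ 0\le v\le2v_0). \tag{12}$$
In particular, $0\le\tilde m\le2m\varphi$ on the box $[1,1+q]\times[0,2v_0]$. Give $(s,v_2)$ the density proportional to $s^{-k/2}\tilde m(s,v)$ on this box.

*Comparison with (11).* Before normalization, the density of $(z,v_2)$ is
$$p(z,v)=(2\pi)^{-k/2}\,\mathbf 1_{[0,2v_0]}(v)\int_1^{1+q}\tilde m(s,v)e^{-sR/2}\,ds .$$
Let $p^*(z):=(2\pi)^{-k/2}\int m(s)e^{-sR/2}ds$. This is the density of $s^{-1/2}g$ when $s$ has density $s^{-k/2}m(s)$.

Under the transform $\int_1^\infty(\cdot)\,e^{-sR/2}ds$, the operator $\mathcal J$ becomes multiplication by $2/R$. For $R>k/2$ and $v\in[0,2v_0]$, the bounds above justify termwise integration. The Taylor series of $\varphi$ then gives the exact identity
$$(2\pi)^{-k/2}\int_1^\infty\tilde m(s,v)e^{-sR/2}\,ds=p^*(z)\,\varphi(v-\sigma^2/R).$$
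We bound the $L^1$ distance between $p$ and (11) on three regions.

1. Let $R\ge3k/4$ and $v\in[0,2v_0]$. The difference is the part of the last integral over $s>1+q$. By (12) and $R/2-k/4\ge k/8$, it is at most $p^*(z)\varphi(v)/(e^{qk/8}-1)$.
2. Let $R<3k/4$. We have $p\le2p^*\varphi$. Under $p^*$, this region has probability at most $\mathbb P(\|g\|^2<0.825k)\le e^{-ck}$.
3. Let $R\ge3k/4$ and $v\notin[0,2v_0]$. Here $p=0$. Since $\sigma^2/R\le v_0/(3T)\le v_0/2$, the density (11) gives this region mass at most $2e^{-T/8}$.

The total distance is at most $Ce^{-c\min(qk,T)}$. The mass of $p$ is within this amount of one, so normalizing $p$ at most doubles the distance. ∎

### 8.3 Proof of Theorem 4.2

The idea is that each cluster uses its noise to hide more moments of the clusters below it. In this proof, constants in $O(\cdot)$ depend only on $K_0$.

Let $p$ be the least index with $\bar\kappa:=\kappa_1+\dots+\kappa_{p-1}\ge6$. It exists because $K\ge7$, and $2\le p\le\vartheta$. Let $i_j$ be an index with $\lambda_{i_j}=\lambda_j^+$. Obtain $P_1$ from $P_0$ by replacing $e_{i_\vartheta}$ with $e_{r+1}$. All noise will lie in
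$$\mathcal E:=\mathrm{span}(e_{i_p},\dots,e_{i_\vartheta},e_{r+1}),$$
whose dimension $D$ is at most $K_0+1$.

Define $m_\vartheta:=1$ and $m_j:=\lfloor(\kappa_jm_{j+1}+1)/2\rfloor$ for $p\le j<\vartheta$. Then
$$\max(1,\kappa_jm_{j+1}/3)\le m_j\le\Pi=O(1). \tag{13}$$

*Matching moments, one cluster at a time.* Put $\eta:=q/(2D)$, $X_\vartheta:=a_{i_\vartheta}e_{i_\vartheta}$ and $\tilde X_\vartheta:=a_{i_\vartheta}e_{r+1}$. For $j=\vartheta-1,\dots,p$, put
$$X_j:=X_{j+1}+a_{i_j}(e_{i_j}+\eta u_j),\qquad \tilde X_j:=\tilde X_{j+1}+a_{i_j}(e_{i_j}+\eta\tilde u_j).$$
Here $u_j$ is uniform on the unit ball of $\mathcal E$, and $\tilde u_j$ is supported on that ball. These vectors are independent of each other and of $a$.

We claim that the laws of the $\tilde u_j$ can be chosen so that $X_j$ and $\tilde X_j$ have the same moments of all orders below $2m_j$. This is clear for $j=\vartheta$.

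Suppose that it holds for $j+1$, and rescale so that $\lambda_j^+=1$. The cumulants of order $l$ of $X_{j+1}$ and $\tilde X_{j+1}$ are $O(q^{\kappa_jl/2})$, and they agree for $l<2m_{j+1}$. So their differences, in orders below $2m_j$, are
$$O(q^{\kappa_jm_{j+1}})=O(q^{2m_j-1}).$$
All odd cumulants vanish by symmetry.

Cumulants add over independent summands. It therefore suffices to change the even cumulants of $a_{i_j}(e_{i_j}+\eta u_j)$, up to order $2m_j-2$, by prescribed amounts of size $O(q^{2m_j-1})$. Moments and cumulants are polynomials in each other. Hence it suffices to change the even moments by prescribed amounts of the same order.

For a multi-index $\mathbf k$, the corresponding moment is $\mathbb E[a_{i_j}^{|\mathbf k|}]\;\mathbb E[(e_{i_j}+\eta u_j)^{\mathbf k}]$. This prescribes a change of size $O(q^{2m_j-1})$ in the second factor when $|\mathbf k|$ is even and positive. Prescribe no change when $|\mathbf k|$ is odd or zero.

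Each monomial $u^{\mathbf k}$ is a linear combination of the monomials in $e_{i_j}+\eta u$ of degree at most $|\mathbf k|$, with coefficients $O(\eta^{-|\mathbf k|})$. So we must change the moments of $u_j$, up to order $2m_j-2$, by amounts of size
$$O\big(q^{2m_j-1}\eta^{-(2m_j-2)}\big)=O(q),$$
while keeping the total mass fixed.

The Gram matrix of these monomials on the unit ball is invertible and depends only on $D$ and $m_j$. The changes are therefore realized by multiplying the uniform density by $1+\psi$, where $\psi$ is a mean-zero polynomial with $|\psi|=O(q)$ on the ball. For small $q$ this is a probability density, and the claim follows.

*Hiding the remaining moments.* Let $\bar a\in\mathbb R^k$ contain the coefficients of the first cluster. Under both hypotheses, add the noise $G\bar a\in\mathcal E$, where $G$ is an independent $D\times k$ matrix with i.i.d. $\mathcal N(0,q^2/(8Dk))$ entries. Except with probability $e^{-ck}$, we have $\|G\|_F\le q/2$, and then $\|W\|\le q/2+\eta\sqrt D\le q$.

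The coordinates outside $\mathcal E$ are noiseless and have the same law under both hypotheses. Given these coordinates, the component in $\mathcal E$ is $X_p$ or $\tilde X_p$ plus independent $\mathcal N(0,s^2I_D)$ noise, where
$$s^2=\frac{q^2\|\bar a\|^2}{8Dk}\ge\frac{q^3\lambda_1}{16D}$$
except with probability $e^{-ck}$.

Let $\varphi_s$ be the density of this noise. By Taylor's theorem with integral remainder, $\varphi_s(\cdot-x)$ differs in $L^1$ from its Taylor polynomial in $x$ of degree $2m_p-1$ by $O((\|x\|/s)^{2m_p})$. That polynomial has the same expectation at $x=X_p$ and at $x=\tilde X_p$. Also $\lambda_p^+=q^{\bar\kappa}\lambda_1$. The total variation distance between the two observations is therefore at most
$$O\big(q^{(\bar\kappa-3)m_p}\big)+O(e^{-ck})\le\tfrac13\,q^{0.4\,\bar\kappa m_p}$$
for small $q$. Here we used $\bar\kappa-3\ge\bar\kappa/2$, $\ 6\le\bar\kappa m_p=O(1)$, and $k\ge\log^2(1/q)$.

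Finally, minimality of $p$ gives $\kappa_1\cdots\kappa_{p-2}\le e^{6/e}<10$. Together with (13), this yields
$$0.4\,\bar\kappa m_p\ge0.4\,\kappa_{p-1}\prod_{j=p}^{\vartheta-1}\frac{\kappa_j}{3}\ge\frac{0.4\,\Pi}{10\cdot3^{\vartheta-2}}\ge\frac{\Pi}{3^{\vartheta+1}} .$$
Lemma 8.1 completes the proof. ∎
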